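\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\Greedy}{\textsc{Greedy}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Be Almost Greedy on the Unit Ball:\\ A Dither of Size $1/t$ Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to make greedy least squares learn is to add to its action a random perturbation, or dither, of size $\eps_t$. The usual analysis credits the dither with information $\sum_t\eps_t^2$, so it guarantees nothing once $\eps_t=t^{-a}$ with $a>1/2$.

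We show that in Gaussian linear bandits on the unit ball, Greedy amplifies its dither and the true threshold is $a=1$. For $1/4\le a\le1$ the expected regret is $\widetilde{\mathcal O}(T^{(1+2a)/3})$, which improves on the usual bound for every $a>1/4$ at which that bound is nontrivial. For almost every parameter this exponent is exact, and no strategy that stays within $\mathcal O(t^{-a})$ of the greedy action does better. In the plane, for $1/4<a<1$, the exponent of the realized regret oscillates forever between $1/2$ and $(1+2a)/3$.

We also characterize the dithers decreasing to zero under which Greedy learns: they are those with $\sum_t\eps_t^p=\infty$ for every $p<1$. Some of them are summable.
\end{abstract}

\section{Introduction}

The \Greedy{} algorithm plays the action that is best for its current estimate and never explores on purpose. \citet{jedor} argued that this is often a good choice when there are many actions. Besides their theorems on subsampled arms, they report a linear bandit experiment on the unit ball of $\mathbb R^{50}$. There, greedy ridge regression beats two exploring algorithms and its regret appears to be sublinear. The next example shows why this is surprising.

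\begin{example}\label{ex:line}
The ridge estimator lies in the span of the past actions, and the greedy action on the unit ball is the normalized estimator. With exact arithmetic and no initial exploration, \Greedy{} therefore plays $\pm A_1$ forever, where $A_1$ is its first action. If the parameter is uniform on the unit sphere of $\mathbb R^{50}$, the expected regret per round is at least $1-1/\sqrt{50}>0.85$.
\end{example}

Any learning must thus start from a departure from the exact rule, whether deliberate or numerical. We ask how small this departure can be, and how the regret depends on its size. There is a classical candidate answer.

\begin{example}\label{ex:energy}
Rotate the greedy action by an angle $\eps_t=t^{-a}$ in a random direction. This adds about $\eps_t^2$ to the design matrix in each direction orthogonal to the action. After $T$ rounds the smallest eigenvalue is then at least of order $\sum_{t\le T}\eps_t^2$, the \emph{energy} of the dither. The resulting regret bound is $\widetilde{\mathcal O}(T^{2a})$ for $1/4\le a<1/2$. For $a>1/2$ the total energy is finite, and one would expect the dither to be no more useful than a finite warm-up.
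\end{example}

This expectation is wrong. For instance, with $a=3/5$ the expected regret is $\widetilde{\mathcal O}(T^{11/15})$.

\paragraph{Our results}
We first prove two generic bounds, valid in every dimension $d\ge2$. The first bounds the regret for any nonincreasing dither (Theorem~\ref{thm:upper}). The second is a lower bound for all strategies that stay close to \Greedy{}, however they choose their perturbations (Theorem~\ref{thm:lower}). The two match for polynomial dithers, which gives the exact exponent and, in the plane, the whole range of its oscillations (Theorem~\ref{thm:poly}). We then give a necessary and sufficient condition for learning (Theorem~\ref{thm:threshold}). Our main tool is a smoothed projection onto the least explored direction, which behaves monotonically under rank-one updates (Lemma~\ref{lem:soft}).

\paragraph{Comparison with prior work on \Greedy{}}
Positive results on \Greedy{} rely on many near-optimal arms \citep{bayati,jedor} or on diverse contexts \citep{kannan,bastani}. In the contextual results, each round directly supplies a fixed amount of information in every direction. In our setting the information supplied directly can have a finite total.

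On the negative side, greedy least squares settles on a wrong action with positive probability in several control and pricing problems \citep{lairobbins,denboer,keskin18}. \citet{slivkins} characterize such failures for finite reward structures. These failure results concern the unperturbed rule, whereas we determine how large a perturbation the failure withstands. \citet{benyahmed} study another relaxation of \Greedy{}, namely \textsc{LinUCB} with a reduced radius.

\paragraph{Related work on excitation}
Vanishing perturbations are a standard device in adaptive control \citep{chenguo} and in pricing \citep{denboer,keskin14}. These are the closest earlier works. They follow the accounting of Example~\ref{ex:energy}, in which the imposed dispersion of the actions is itself the lower bound on information. We know of no earlier regret guarantee for a fixed action set that comes from a dither of finite energy.

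On the ball the optimal regret has order $\sqrt T$ \citep{rt}, and attaining it forces the smallest eigenvalue of the expected design matrix to grow at least like $\sqrt T$ \citep{banerjee}. Lemma~\ref{lem:limits}(c) is a pathwise form of the trade-off behind these two results.

We borrow the Bayesian treatment of least squares from \citet{sternby} and \citet{kumar}. Bursts in poorly excited adaptive systems were described by \citet{anderson}, and power-law fluctuations in adaptive control by \citet{patzelt}. Our use of fractional moments is guided by the theory of random linear recursions \citep{kesten}.

\section{Preliminaries}

Let $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|x|_V^2=x^\top Vx$. In round $t$ the learner chooses $A_t$ in the unit ball of $\mathbb R^d$ and observes $X_t=\ip{\theta}{A_t}+\eta_t$. The parameter $\theta\neq0$ is unknown and the $\eta_t$ are independent standard Gaussians. The optimal action is $u=\theta/|\theta|$, and the regret is the random variable
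\[
R_T=\sum_{t=1}^T\big(|\theta|-\ip{\theta}{A_t}\big).
\]
Fix a positive definite matrix $V_0$ and a vector $\hth_0$, and set
\[
V_t=V_0+\sum_{s\le t}A_sA_s^\top,\quad P_t=V_t^{-1},\quad \lambda_t=\lambda_{\min}(V_t),\quad
\hth_t=P_t\Big(V_0\hth_0+\sum_{s\le t}X_sA_s\Big).
\]
Ridge regression is the case $V_0=\lambda_0I$, $\hth_0=0$. We denote by $v_t$ a measurably chosen unit eigenvector of $V_t$ for $\lambda_t$.

\paragraph{The dithered \Greedy{} algorithm}
Let $r_t=|\hth_{t-1}|$. The greedy action is $G_t=\hth_{t-1}/r_t$, or a fixed unit vector if $r_t=0$. Given a deterministic sequence $\eps_t\in[0,1]$, dithered \Greedy{} draws $\xi_t$ uniformly among the unit vectors orthogonal to $G_t$ and plays
\[
A_t=\cos(\eps_t)\,G_t+\sin(\eps_t)\,\xi_t .
\]
Thus $|A_t|=1$ and $|A_t-G_t|\le\eps_t$. The regression uses the actions actually played.

\paragraph{Least-squares identities}
Let $\F_t$ be generated by the actions and rewards of the first $t$ rounds, and $\F_t^-$ by $\F_{t-1}$ and $A_t$. Put
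\[
e_t=X_t-\ip{\hth_{t-1}}{A_t},\qquad \sigma_t^2=1+A_t^\top P_{t-1}A_t\le1+\frac1{\lambda_{t-1}},\qquad
\ell_t=\log\sigma_t^2=\log\frac{\det V_t}{\det V_{t-1}}.
\]
The Sherman--Morrison formula gives
\begin{equation}\label{eq:rls}
\hth_t=\hth_{t-1}+e_tP_tA_t,\qquad P_tA_t=P_{t-1}A_t/\sigma_t^2,
\end{equation}
and $\operatorname{tr}P_{t-1}-\operatorname{tr}P_t=\sigma_t^2|P_tA_t|^2$. Since also $V_T\preceq(1+T/\lambda_0)V_0$,
\begin{equation}\label{eq:sums}
\sum_{t\le T}\ell_t\le d\log(1+T/\lambda_0),\qquad \sum_{t>s}|P_tA_t|^2\le d/\lambda_s .
\end{equation}
Throughout, ``almost every $\theta$'' refers to Lebesgue measure.

\section{Generic bounds near \Greedy{}}\label{sec:generic}

We begin with a finite-time upper bound that holds for every parameter. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $(\eps_t)$ be nonincreasing with values in $(0,1]$. For every $\theta\ne0$ and $T\ge2$, dithered \Greedy{} satisfies
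\[
\E[R_T]\le C(\log T)^{c}\Big(T^{1/3}\eps_T^{-2/3}+\sum_{t\le T}\eps_t^2\Big),
\]
where $c$ is an absolute constant and $C$ depends only on $(d,\theta,V_0,\hth_0)$.
\end{theorem}

For a small constant dither $\eps$, the average regret thus becomes small after about $1/\eps$ rounds, up to logarithmic factors. Counting energy would require $1/\eps^2$ rounds.

\begin{remark}
The following heuristic, which the proofs do not use, explains the exponent. Take $d=2$ and $r_t\approx1$, and let $y_t$ be the component of $\hth_t$ along $v_t$. Then
\[
y_t\approx y_{t-1}+\frac{\eta_t}{\lambda_t}\,(y_{t-1}\pm\eps),\qquad \lambda_t-\lambda_{t-1}\approx(y_{t-1}\pm\eps)^2 .
\]
So $y_t$ is a martingale with multiplicative noise, which the dither restarts at size $\eps$ about every $\lambda^2$ rounds. Each attempt reaches size $\lambda^{-1/2}$ with probability about $\eps\sqrt\lambda$, and such a burst at least doubles $\lambda$. A doubling therefore takes $\lambda^{3/2}/\eps$ rounds, against $\lambda/\eps^2$ by energy alone. This suggests $\lambda_T\gtrsim(\eps T)^{2/3}$ and a regret of at most $T/(\eps T)^{2/3}$.
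\end{remark}

One might hope to gain more by aiming the perturbations at poorly explored directions, or by timing them. The next theorem, proved in Appendix~\ref{app:lower}, shows that the exponent cannot be improved in this way.

\begin{theorem}\label{thm:lower}
Let $a>1/4$, and consider any strategy such that $|A_t-G_t|=\mathcal O(t^{-a})$ almost surely. For almost every $\theta$, the following holds almost surely.
\begin{itemize}
\item If $a\le1$, then
\[
\liminf_{T\to\infty}\frac{\log\lambda_T}{\log T}\le\frac{2(1-a)}3
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ge\frac{1+2a}3 .
\]
\item If $a>1$, then $\lambda_T$ is bounded and $R_T/T$ converges to a positive limit.
\end{itemize}
\end{theorem}

The constant in $\mathcal O(t^{-a})$ may be random, so any finite exploration phase is allowed. A null set of parameters has to be excluded: in Example~\ref{ex:line}, \Greedy{} succeeds when $\theta$ is parallel to $A_1$.

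\section{Polynomial dithers}

We now specialize to dithers that decay like a power of $t$, for which the generic bounds meet. The proof is in Appendix~\ref{app:poly}.

\begin{theorem}\label{thm:poly}
Run dithered \Greedy{} with $\eps_t=\eps t^{-a}$, where $\eps,a\in(0,1]$. For almost every $\theta$, almost surely,
\[
\limsup_{T\to\infty}\frac{\log R_T}{\log T}=\limsup_{T\to\infty}\frac{\log\E[R_T]}{\log T}=\max\Big\{1-2a,\ \frac{1+2a}3\Big\}.
\]
If $1/4<a<1$, then in addition:
\begin{itemize}
\item $\liminf_T\log\lambda_T/\log T=2(1-a)/3$;
\item when $d=2$, the set of limit points of $\log R_T/\log T$ is the interval $[1/2,(1+2a)/3]$.
\end{itemize}
\end{theorem}

The best tuning is still $a=1/4$, but dithering too little costs much less than Example~\ref{ex:energy} suggests. The excess of the exponent over $1/2$ is $(4a-1)/6$, one third of the excess $2a-1/2$ predicted there.

For $1/4<a<1$, the eigenvalue $\lambda_T$ eventually exceeds the energy of the dither by a polynomial factor. Almost all the information therefore comes from the movements of the greedy action itself. In the plane, this information arrives unevenly enough that the regret returns to the optimal order $T^{1/2+o(1)}$ along a random sequence of horizons.

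\section{Dithers at the threshold}

The exponents above do not decide whether \Greedy{} learns when $\eps_t$ is close to $1/t$. Our last result settles this for all dithers decreasing to zero. Its proof is in Appendix~\ref{app:threshold}.

\begin{theorem}\label{thm:threshold}
Run dithered \Greedy{} with a nonincreasing sequence $\eps_t\to0$. For almost every $\theta$, the following holds almost surely.
\begin{itemize}
\item If $\sum_t\eps_t^p=\infty$ for every $p\in(0,1)$, then $\hth_t\to\theta$ and $R_T=o(T)$.
\item Otherwise, $R_T/T$ converges to a positive limit.
\end{itemize}
\end{theorem}

The first case contains $\eps_t=1/t$. It also contains $\eps_t=1/(t\log^2(t+2))$, for which even the sum of all the rotation angles is finite. The second case contains $\eps_t=t^{-1.01}$. The proof of the first case uses that Gaussian noise is unbounded.

\section{Conclusion}

On the unit ball, energy is the wrong measure of a small dither. \Greedy{} turns a dither of size $t^{-a}$, with $1/4<a<1$, into information at least $t^{2(1-a)/3-o(1)}$, and no perturbation of that size guarantees more. Learning persists down to size $t^{-1-o(1)}$ and stops there.

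\paragraph{Open directions}
We have not tracked the dependence on the dimension. Our results therefore show that numerical-scale random perturbations are eventually amplified, but they do not account quantitatively for the short-horizon experiment of \citet{jedor}. We also leave open the extension to smooth, strongly convex action sets, and the lower limit of $\log R_T/\log T$ when $d\ge3$.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{ay} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Anderson(1985)]{anderson} B.~D.~O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. \emph{Automatica}, 21(3), 1985.
\bibitem[Banerjee et~al.(2022)]{banerjee} D.~Banerjee, A.~Ghosh, S.~Ray Chowdhury, and A.~Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. arXiv:2207.11597, 2022.
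\bibitem[Bastani et~al.(2017)]{bastani} H.~Bastani, M.~Bayati, and K.~Khosravi. Mostly exploration-free algorithms for contextual bandits. arXiv:1704.09011, 2017.
\bibitem[Bayati et~al.(2020)]{bayati} M.~Bayati, N.~Hamidi, R.~Johari, and K.~Khosravi. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. \emph{NeurIPS}, 2020.
\bibitem[Ben~Yahmed et~al.(2026)]{benyahmed} A.~Ben~Yahmed, M.~Abeille, D.~Janz, and C.~Calauz\`enes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
\bibitem[Chen and Guo(1991)]{chenguo} H.-F. Chen and L.~Guo. \emph{Identification and Stochastic Adaptive Control}. Birkh\"auser, 1991.
\bibitem[Davis and Kahan(1970)]{dk} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7(1), 1970.
\bibitem[den Boer and Zwart(2014)]{denboer} A.~V. den Boer and B.~Zwart. Simultaneously learning and optimizing using controlled variance pricing. \emph{Management Science}, 60(3), 2014.
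\bibitem[Jedor et~al.(2021)]{jedor} M.~Jedor, J.~Lou\"edec, and V.~Perchet. Be greedy in multi-armed bandits. arXiv:2101.01086, 2021.
\bibitem[Kannan et~al.(2018)]{kannan} S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner, and Z.~S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. \emph{NeurIPS}, 2018.
\bibitem[Keskin and Zeevi(2014)]{keskin14} N.~B. Keskin and A.~Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62(5), 2014.
\bibitem[Keskin and Zeevi(2018)]{keskin18} N.~B. Keskin and A.~Zeevi. On incomplete learning and certainty-equivalence control. \emph{Operations Research}, 66(4), 2018.
\bibitem[Kesten(1973)]{kesten} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131, 1973.
\bibitem[Kumar(1990)]{kumar} P.~R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. \emph{IEEE Trans. Automat. Control}, 35(4), 1990.
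\bibitem[Lai and Robbins(1982)]{lairobbins} T.~L. Lai and H.~Robbins. Iterated least squares in multiperiod control. \emph{Adv. Appl. Math.}, 3(1), 1982.
\bibitem[Patzelt and Pawelzik(2011)]{patzelt} F.~Patzelt and K.~Pawelzik. Criticality of adaptive control dynamics. \emph{Phys. Rev. Lett.}, 107, 2011.
\bibitem[Robbins and Siegmund(1971)]{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\bibitem[Rusmevichientong and Tsitsiklis(2010)]{rt} P.~Rusmevichientong and J.~N. Tsitsiklis. Linearly parameterized bandits. \emph{Math. Oper. Res.}, 35(2), 2010.
\bibitem[Slivkins et~al.(2025)]{slivkins} A.~Slivkins, Y.~Xu, and S.~Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.
\bibitem[Sternby(1977)]{sternby} J.~Sternby. On consistency for the method of least squares using martingale theory. \emph{IEEE Trans. Automat. Control}, 22(3), 1977.
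\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:generic}}

Auxiliary probabilistic facts are collected in Appendix~\ref{app:useful}.

\subsection{A smoothed projection onto the least explored direction}

The eigenvector $v_t$ can move abruptly when two eigenvalues are close. For a positive definite $V$ and an integer $k\ge1$, we work instead with
\[
H_k(V)=\big(\lambda_{\min}(V)\,V^{-1}\big)^k .
\]
This matrix has norm one and fixes the bottom eigenvectors of $V$.

\begin{lemma}\label{lem:soft}
Let $|A|\le1$ and $V'=V+AA^\top$. Let $\lambda,\lambda'$ be the smallest eigenvalues of $V,V'$. Put $H=H_k(V)$, $H'=H_k(V')$, $\ell=\log(\det V'/\det V)$ and $\rho=e^{-\ell}\lambda'/\lambda$. Then:
\begin{enumerate}
\item[(i)] $|H'A|\le\rho|HA|$ and $e^{-\ell}\le\rho\le\|V\|/\|V'\|\le1$;
\item[(ii)] $\lambda'-\lambda\le|HA|^2$;
\item[(iii)] $\|H'-H\|\le2k\ell$ and $|(H'-H)A|\le2k\ell\,|HA|$;
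\item[(iv)] the vector $w=HA$ satisfies $\ip{w}{\lambda V^{-1}w}\ge|w|^{2+1/k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $A\neq0$. For (i)--(iii), let $P$, $\lambda$ and $H$ denote the inverse, the smallest eigenvalue and the image under $H_k$ of $V+sAA^\top$, as functions of $s\in[0,1]$. Put $m_j=A^\top P^jA$. Then $\dot P=-PAA^\top P$ and $\int_0^1m_1\,ds=\ell$. The function $\lambda$ is Lipschitz. Wherever it is differentiable, $\dot\lambda=\ip vA^2$ for a bottom unit eigenvector $v$. Hence
\begin{equation}\label{eq:moments}
0\le\dot\lambda\le\lambda^jm_j\quad(j\ge1),\qquad \lambda^jm_j\le\lambda^im_i\quad(i\le j).
\end{equation}

Let $n=2k$, so that $|HA|^2=\lambda^nm_n$. We have $\dot m_n=-\sum_{j=1}^nm_jm_{n+1-j}$. The terms $j=1$ and $j=n$ equal $m_1m_n$. By \eqref{eq:moments}, each of the other $n-2$ terms is at least
\[
\lambda^{n-j}m_n\cdot\dot\lambda\,\lambda^{-(n+1-j)}=m_n\dot\lambda/\lambda .
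\]
Therefore
\[
\frac{d}{ds}\log|HA|^2\le n\frac{\dot\lambda}\lambda-(n-2)\frac{\dot\lambda}\lambda-2m_1=2\Big(\frac{\dot\lambda}{\lambda}-m_1\Big)\le0 .
\]
Integrating gives the first claim of (i), and shows that $|HA|$ is nonincreasing in $s$. The number $\rho$ is the product of the ratios of old to new ordered eigenvalues, the smallest being omitted. Each ratio is at most one, which gives the bounds on $\rho$. Claim (ii) follows from $\dot\lambda\le\lambda^nm_n=|HA|^2$.

For (iii), write
\[
\dot H=k\frac{\dot\lambda}\lambda H-\sum_{j=1}^k\lambda^kP^jAA^\top P^{k+1-j},\qquad 0\le\frac{\dot\lambda}\lambda\le m_1 .
\]
By \eqref{eq:moments}, the $j$-th summand has norm $\lambda^k(m_{2j}m_{2k+2-2j})^{1/2}\le m_1$. Thus $\|\dot H\|\le2km_1$. The same summand applied to $A$ has length $\lambda^km_{2j}^{1/2}m_{k+1-j}$. H\"older's inequality gives
\[
m_i\le m_1\,(m_{2k}/m_1)^{(i-1)/(2k-1)}\qquad(1\le i\le2k).
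\]
Since $(2j-1)+2(k-j)=2k-1$, it follows that $m_{2j}m_{k+1-j}^2\le m_1^2m_{2k}$. Thus $|\dot HA|\le2km_1|HA|$. Integrating both bounds, and using the monotonicity of $|HA|$, proves (iii).

Finally, let $\mu$ be the spectral measure of $\lambda V^{-1}$ at $A$, which has mass at most one. Claim (iv) is H\"older's inequality $\int x^{2k+1}d\mu\ge(\int x^{2k}d\mu)^{1+1/(2k)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We bound the time that $\lambda_t$ spends at each scale, using a potential that drifts upward but cannot become large.

Since $R_T\le2|\theta|T$, we may assume $\eps_T\ge1/T$. In this proof, $\lesssim$ hides deterministic factors $C(\log T)^c$ of the kind allowed in the statement. Let $k=\lceil\log T\rceil$, $H_t=H_k(V_t)$, and
\[
y_t=H_t\hth_t,\qquad x_t=H_t\hth_{t-1},\qquad g_t=H_tP_tA_t .
\]
The vectors $x_t$ and $g_t$ are $\F_t^-$-measurable, and $y_t=x_t+e_tg_t$ by \eqref{eq:rls}.

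\paragraph{Good event}
By Lemma~\ref{lem:conf}, there is $B\lesssim1$ such that $\tau=\inf\{t\ge0:|\hth_t-\theta|_{V_t}>B\}$ satisfies $\mathbb P(\tau\le T)\le1/T$. For $t\le\min(\tau,T)$ we have $r_t\lesssim1$. For the same $t$, the prediction error $\zeta_t=e_t-\eta_t=\ip{\theta-\hth_{t-1}}{A_t}$ satisfies $\zeta_t^2\le B^2(\sigma_t^2-1)\lesssim\ell_t$.

Fix $\delta\in[1/T,1]$ and $\Lambda\ge\lambda_0$, and define
\[
S=\{1\le t\le\min(\tau,T):\ \delta\le\eps_t<2\delta,\ \Lambda\le\lambda_{t-1}<2\Lambda\}.
\]
This is an interval of rounds, and $\{t\in S\}\in\F_{t-1}$. We will show that
\begin{equation}\label{eq:sojourn}
\E[\#S]\lesssim\Lambda^{3/2}/\delta+\Lambda^2 .
\end{equation}

\paragraph{The potential}
For $s>0$, let $\varphi_s(y)=|y|-s\log(1+|y|/s)$. This function is $C^2$ on $\mathbb R^d$, and its Hessian has eigenvalues $s/(|y|+s)^2$ and $1/(|y|+s)$. Put $\kappa=\delta+\Lambda^{-1/2}$ and
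\[
f(y)=\varphi_\delta(y)-\varphi_\kappa(y)=\kappa\log(1+|y|/\kappa)-\delta\log(1+|y|/\delta).
\]
The radial derivative of $f$ lies in $[0,\kappa/(\kappa+|y|)]$. In particular, $f$ is nonnegative and $1$-Lipschitz. Moreover,
\begin{equation}\label{eq:hess}
\nabla^2f(y)\succeq\Big(\frac{\delta}{(|y|+\delta)^2}-\frac1\kappa\Big)I .
\end{equation}

\paragraph{Effect of the design update}
Let $t\in S$. Since $x_t-y_{t-1}=r_t(H_t-H_{t-1})G_t$, Lemma~\ref{lem:soft}(iii) gives
\[
|x_t-y_{t-1}|\le2k\ell_tr_t\big(|H_{t-1}A_t|+\eps_t\big)\le2k\ell_t\big(|y_{t-1}|+2r_t\eps_t\big).
\]
Hence $\nu=|x_t-y_{t-1}|/(|y_{t-1}|+\kappa)$ satisfies $\nu\lesssim\ell_t$. If $\nu\le1/2$, the bound on the radial derivative gives $f(y_{t-1})-f(x_t)\le-\kappa\log(1-\nu)\le2\kappa\nu$. If $\nu>1/2$, then $f(y_{t-1})\le\kappa\log(1+r_tT)\lesssim\kappa\nu$. In both cases,
\begin{equation}\label{eq:design}
f(y_{t-1})-f(x_t)\lesssim\kappa\ell_t .
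\end{equation}

\paragraph{Effect of the reward}
Let $\Gamma_t=|g_t|/(|x_t|+|g_t|+\delta)$. By Taylor's formula and \eqref{eq:hess},
\[
f(x_t+\eta_tg_t)\ge f(x_t)+\eta_t\ip{\nabla f(x_t)}{g_t}+\frac\delta2\,\Gamma_t^2\,\mathbf 1\{|\eta_t|\ge1\}-\frac{\eta_t^2|g_t|^2}{2\kappa}.
\]
Replacing $\eta_t$ by $e_t$ on the left changes it by at most $|\zeta_t||g_t|\le\kappa\zeta_t^2/2+|g_t|^2/(2\kappa)$. Also $|g_t|\le|P_tA_t|$ and $\mathbb P(|\eta_t|\ge1)\ge1/4$. Together with \eqref{eq:design}, this gives a deterministic $C_1\lesssim1$ such that, on $\{t\in S\}$,
\[
\E[f(y_t)\mid\F_t^-]-f(y_{t-1})\ge\frac\delta8\,\Gamma_t^2-C_1\kappa\ell_t-\frac{|P_tA_t|^2}{\kappa}.
\]
We sum over $t\in S$ and take expectations. As $S$ is an interval, the increments of $f(y_t)$ telescope to at most $\max_{t\le T}f(y_t)\le\kappa\log(1+T\max_{t\le T}|\hth_t|)$. This has expectation $\lesssim\kappa$ by Jensen's inequality, because $\lambda_0|\hth_t|\le|V_0\hth_0|+\sum_{s\le T}|X_s|$. By \eqref{eq:sums}, $\sum_{t\in S}\ell_t\lesssim1$ and $\sum_{t\in S}|P_tA_t|^2\le d/\Lambda\le d\kappa^2$. Therefore
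\begin{equation}\label{eq:gain}
\delta\,\E\sum_{t\in S}\Gamma_t^2\lesssim\kappa .
\end{equation}

\paragraph{Effect of the dither}
Let $E_t$ be the event of Lemma~\ref{lem:dither}. Suppose that $t\in S$, that $E_t$ holds, and that $4k\ell_t\le1$. By Lemma~\ref{lem:soft}(iii), the vector $w=H_tA_t$ satisfies
\[
|w|\ge\tfrac12|H_{t-1}A_t|\ge\tfrac12|\ip{v_{t-1}}{A_t}|\ge\delta/(4\sqrt d).
\]
The choice of $k$ then gives $|w|^{1/k}\ge1/(4e\sqrt d)$. By Lemma~\ref{lem:soft}(iv) and $\lambda_t\le2\Lambda+1$, we get $|g_t|\ge|w|^{1+1/k}/\lambda_t\gtrsim|w|/\Lambda$. On the other hand,
\[
|x_t|+|g_t|+\delta\le r_t(|w|+2\delta)+|w|/\lambda_0+\delta\lesssim|w| .
\]
Thus $\Gamma_t\gtrsim1/\Lambda$. If instead $4k\ell_t>1$, then $\delta\Lambda^{-2}\lesssim\kappa\ell_t$. So for every $t\in S$,
\[
\delta\Lambda^{-2}\mathbf 1_{E_t}\lesssim\delta\Gamma_t^2+\kappa\ell_t .
\]
Lemma~\ref{lem:dither}, \eqref{eq:sums} and \eqref{eq:gain} now give $\delta\Lambda^{-2}\E[\#S]\lesssim\kappa$, which is \eqref{eq:sojourn}.

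\paragraph{Putting things together}
We have $|G_t-u|\le2|\hth_{t-1}-\theta|/|\theta|$. The regret of round $t$ is therefore
\begin{equation}\label{eq:instant}
\frac{|\theta|}2|A_t-u|^2\le|\theta|\eps_t^2+\frac{4\,|\hth_{t-1}-\theta|_{V_{t-1}}^2}{|\theta|\,\lambda_{t-1}} .
\end{equation}
This is $\lesssim\eps_t^2+1/\lambda_{t-1}$ for $t\le\min(\tau,T)$. The later rounds contribute at most $2|\theta|$ to $\E[R_T]$.

The rounds up to $\min(\tau,T)$ are covered by $\lesssim1$ sets $S$, with $\delta=2^i\eps_T$ and $\Lambda=2^j\lambda_0$ for integers $i,j\ge0$. For each of them, \eqref{eq:sojourn} and $\#S\le T$ give
\[
\frac{\E[\#S]}\Lambda\lesssim\min\Big\{\frac T\Lambda,\frac{\sqrt\Lambda}{\eps_T}\Big\}+\min\Big\{\frac T\Lambda,\Lambda\Big\}\le T^{1/3}\eps_T^{-2/3}+\sqrt T .
\]
Finally, $\sqrt T=(T^{1/3}\eps_T^{-2/3})^{3/4}(T\eps_T^2)^{1/4}\le T^{1/3}\eps_T^{-2/3}+\sum_{t\le T}\eps_t^2$. \qed

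\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We work under the Bayesian law $\Q$ of Appendix~\ref{app:useful}. In this proof $\eps_t$ denotes $|A_t-G_t|$, and $b=\liminf_t\log\lambda_t/\log t\in[0,1]$. We show that almost surely on $\{\lambda_t\to\infty\}$,
\begin{equation}\label{eq:claim}
3b\le2(1-a).
\end{equation}
This implies the theorem. If $a>1$, then \eqref{eq:claim} is impossible, so $\lambda_t$ is bounded and Lemma~\ref{lem:limits}(b) applies. If $a\le1$, then \eqref{eq:claim} also holds when $\lambda_t$ is bounded, and Lemma~\ref{lem:limits}(c) gives $\limsup_T\log R_T/\log T\ge1-b$.

It is enough to prove \eqref{eq:claim} with $a$ replaced by each smaller rational exceeding $1/4$. We may therefore assume that
\[
k_t\eps_t=o(\delta_t),\qquad\text{where }\delta_t=t^{-a},\quad k_t=1+\lceil\log^2t\rceil .
\]
Let $H_t=H_{k_t}(V_t)$, $\bar H_t=H_{k_t}(V_{t-1})$, and
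\[
y_t=H_t\hth_t,\qquad x_t=H_t\hth_{t-1},\qquad U_t=|y_t|^2+\delta_t^2,\qquad W_t=|x_t|^2+\delta_t^2 .
\]
Since $k_t$ is nondecreasing, $r_t|\bar H_tG_t|\le|y_{t-1}|$. By Lemma~\ref{lem:limits}(a), $r_t$ converges to some $r>0$.

We now argue on $\{\lambda_t\to\infty\}$. The constants $c,C>0$ and the asymptotic notation may depend on the sample path. Fix rationals $p\in(0,1)$ and $0<\gamma<\min(1,a)$.

\paragraph{Effect of the design update}
Write $G_t=A_t+(G_t-A_t)$ and expand the quadratic form of $H_t^2-\bar H_t^2$. We apply Lemma~\ref{lem:soft}(i), and Lemma~\ref{lem:soft}(iii) with exponent $2k_t$. With $\rho_t$ as in that lemma,
\[
|H_tG_t|^2-|\bar H_tG_t|^2\le-(1-\rho_t^2)|\bar H_tA_t|^2+8k_t\ell_t\eps_t|\bar H_tA_t|+4k_t\ell_t\eps_t^2 .
\]
We have $1-\rho_t^2\le2\ell_t$, $|\bar H_tA_t|\le|\bar H_tG_t|+\eps_t$ and $|\bar H_tA_t|^2\ge|\bar H_tG_t|^2-2\eps_t|\bar H_tG_t|$. Hence
\begin{equation}\label{eq:contract}
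|H_tG_t|^2\le\rho_t^2|\bar H_tG_t|^2+12k_t\ell_t\eps_t\big(|\bar H_tG_t|+\eps_t\big).
\end{equation}
By Lemma~\ref{lem:limits}(a), $\|V_t\|\sim t$, and the squared inner product of $A_t$ with a top unit eigenvector of $V_{t-1}$ tends to one. Thus $\|V_t\|\ge\|V_{t-1}\|+1-o(1)$, and $\rho_t\le(1-1/t)^\gamma$ for large $t$. The ratio $\delta_t/\delta_{t-1}$ obeys the same bound. Multiplying \eqref{eq:contract} by $r_t^2$ gives
\[
W_t\le(1-1/t)^{2\gamma}U_{t-1}+o(1)\,\ell_t\delta_t\sqrt{U_{t-1}} .
\]
The function $z\mapsto z^{p/2}$ is concave and $U_{t-1}\ge\delta_t^2$. So for large $t$,
\begin{equation}\label{eq:step1}
W_t^{p/2}\le(1-1/t)^{\gamma p}\,U_{t-1}^{p/2}+\ell_t\delta_t^p .
\end{equation}

\paragraph{Effect of the reward}
Let $w_t=H_tA_t$, $M_t=\lambda_tP_t$ and $h_t=\sigma_tM_tw_t/\lambda_t$. Then $y_t=x_t+Z_th_t$, where $x_t,h_t$ are $\F_t^-$-measurable and $Z_t$ is standard Gaussian given $\F_t^-$. Since $0\preceq M_t\preceq I$, Lemma~\ref{lem:soft}(iv) gives
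\[
|M_tw_t-w_t|^2\le\ip{w_t}{(I-M_t)w_t}\le|w_t|^2\big(1-|w_t|^{1/k_t}\big).
\]
If $|w_t|\ge\delta_t^2$, the last factor is at most $2a\log t/k_t=o(1)$. Otherwise $|M_tw_t-w_t|\le\delta_t^2$. In either case $|M_tw_t-w_t|=o(|w_t|+\delta_t)$. We also have $|r_tw_t-x_t|\le r_t\eps_t=o(\delta_t)$ and $\sigma_t\to1$. It follows that
\[
|r\lambda_th_t-x_t|=o\big(\sqrt{W_t}\big).
\]
Put $\omega_t=|x_t|^2/W_t\in[0,1]$, $\alpha_t=\ip{x_t}{h_t}/W_t$ and $\beta_t=|h_t|/\sqrt{W_t}\ge|\alpha_t|$. Then
\[
U_t/W_t=1+2\alpha_tZ_t+\beta_t^2Z_t^2,\qquad r\lambda_t\alpha_t=\omega_t+o(1),\qquad (r\lambda_t\beta_t)^2=\omega_t+o(1).
\]
The fourth derivative of $(1+z)^{p/2}$ is negative, so for all $z\ge-1$,
\[
(1+z)^{p/2}\le1+\frac p2z-\frac{p(2-p)}8z^2+|z|^3 .
\]
We first integrate over $Z_t$ and then insert the pathwise estimates. For large $t$,
\begin{align*}
\frac{\E[U_t^{p/2}\mid\F_t^-]}{W_t^{p/2}}
&\le1+\frac p2\beta_t^2-\frac{p(2-p)}2\alpha_t^2+C\beta_t^3\\
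&=1+\frac{p}{2r^2\lambda_t^2}\big(\omega_t-(2-p)\omega_t^2+o(1)\big).
\end{align*}
On $[0,1]$ we have $\omega-(2-p)\omega^2\le-(1-p)+3(1-\omega)$. Also $(1-\omega_t)W_t^{p/2}=\delta_t^2W_t^{p/2-1}\le\delta_t^p$. So for large $t$,
\begin{equation}\label{eq:step2}
\E[U_t^{p/2}\mid\F_t^-]\le\big(1-c\lambda_t^{-2}\big)W_t^{p/2}+C\delta_t^p\lambda_t^{-2}.
\end{equation}

\paragraph{Putting things together}
Let $Y_t=t^{\gamma p}U_t^{p/2}$. By \eqref{eq:step1} and \eqref{eq:step2}, for large $t$,
\begin{equation}\label{eq:super}
\E[Y_t\mid\F_t^-]-Y_{t-1}\le-c\lambda_t^{-2}Y_{t-1}+Ct^{-(a-\gamma)p}\big(\ell_t+\lambda_t^{-2}\big).
\end{equation}
Let $\gamma^\star=\min\{1,a,a+2b-1\}$. If $\gamma^\star\le0$, then $2(a+2b-1)\le0\le b$, which gives \eqref{eq:claim}.

Otherwise, take any rational $\gamma\in(0,\gamma^\star)$, and a rational $p<1$ with $(a-\gamma)p+2b>1$. There are countably many such pairs, so the choice may depend on the path. The last term of \eqref{eq:super} is then summable, by the definition of $b$ and by \eqref{eq:sums} applied on dyadic blocks. Lemma~\ref{lem:rs}, for the filtration $(\F_{t+1}^-)_t$, shows that $Y_t$ is bounded and that $\sum_tY_{t-1}/\lambda_t^2<\infty$.

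By Lemma~\ref{lem:soft}(ii) and the boundedness of $Y_t$,
\[
\lambda_t-\lambda_{t-1}\le|\bar H_tA_t|^2\le CU_{t-1}\le C't^{-2\gamma}Y_{t-1}.
\]
This has two consequences. First, $\lambda_t-\lambda_{t-1}=\mathcal O(t^{-2\gamma})$, so $b\le\max\{0,1-2\gamma\}$. Second, since $\lambda_t\to\infty$ and $\lambda_t/\lambda_{t-1}\to1$,
\[
\frac{T^{2\gamma}}{\lambda_T}\le\sum_{t>T}t^{2\gamma}\,\frac{\lambda_t-\lambda_{t-1}}{\lambda_t\lambda_{t-1}}\le C''\sum_{t>T}\frac{Y_{t-1}}{\lambda_t^2}\longrightarrow0 ,
\]
so $b\ge2\gamma>0$. Together they give $2\gamma\le b\le1-2\gamma$.

Letting $\gamma\uparrow\gamma^\star$ yields $\gamma^\star\le1/4$ and $2\gamma^\star\le b$. As $a>1/4$, the first inequality forces $\gamma^\star=a+2b-1$. The second is then \eqref{eq:claim}. \qed

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

\paragraph{The upper limit}
Theorem~\ref{thm:upper} bounds the exponent of $\E[R_T]$ by $\max\{1-2a,(1+2a)/3\}$. The upper limit of $\log R_T/\log T$ is almost surely at most that of $\log\E[R_T]/\log T$. This follows from Markov's inequality, the Borel--Cantelli lemma along $T=2^j$, and the monotonicity of $R_T$.

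For $a>1/4$, Theorem~\ref{thm:lower} gives the matching lower bound. For $a\le1/4$, note that the actions associated with $\xi_t$ and $-\xi_t$ are $2\sin\eps_t$ apart. So $|A_t-u|\ge\sin\eps_t$ with conditional probability at least $1/2$. By the martingale law of large numbers, for large $T$ this happens in at least $T/3$ of the first $T$ rounds. Hence $R_T\ge|\theta|T\sin^2(\eps_T)/6$, which has exponent $1-2a$.

From now on let $1/4<a<1$. Lemma~\ref{lem:limits}(c) gives $\lambda_T\ge T^{1-o(1)}/R_T\ge T^{2(1-a)/3-o(1)}$. With Theorem~\ref{thm:lower}, this proves the claim on $\lambda_T$.

\paragraph{The lower limit in the plane}
Let $d=2$, and allow constants to depend on the path. By Lemma~\ref{lem:limits}(a) the actions converge, and their limit is $u$ because $R_T=o(T)$. Let $u_T$ be a top unit eigenvector of $V_T$, with its sign chosen so that $u_T\to u$. For all large $t$ and $T$ we have $\ip{u_T}{A_t}\ge0$, and therefore
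\[
|A_t-u_T|^2\le2\big(1-\ip{u_T}{A_t}^2\big)=2\ip{v_T}{A_t}^2 .
\]
Since $\sum_{t\le T}\ip{v_T}{A_t}^2\le\lambda_T$, we obtain for large $T$
\begin{equation}\label{eq:plane}
\sum_{t\le T}|A_t-u_T|^2\le C\lambda_T,\qquad R_T\le C\big(\lambda_T+T|u_T-u|^2\big).
\end{equation}

Fix $q\in(2(1-a)/3,1/2)$. By the claim on $\lambda_T$ and monotonicity, $\lambda_T\le T^q$ for infinitely many powers of two $T$. Suppose this held for all large powers of two. Then \eqref{eq:plane} would give $T|u_T-u_{2T}|^2\le CT^q$. Summing a geometric series would give $T|u_T-u|^2\le CT^q$, and hence $R_T\le CT^q$. This contradicts the bound $R_T\ge T^{1/2-o(1)}$ of Lemma~\ref{lem:limits}(c).

There are thus infinitely many powers of two $T$ with $\lambda_T>T^q$ and $\lambda_{2T}\le(2T)^q$. For these, \eqref{eq:plane}, \eqref{eq:instant} and Lemma~\ref{lem:conf} give
\[
T|u_{2T}-u|^2\le C\lambda_{2T}+2\sum_{T<t\le2T}|A_t-u|^2\le C\big(T^q+T^{1-2a}+T^{1-q}\log T\big).
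\]
By \eqref{eq:plane}, $R_{2T}\le CT^{1-q}\log T$. Letting $q\uparrow1/2$ and using Lemma~\ref{lem:limits}(c) again, we get $\liminf_T\log R_T/\log T=1/2$. Consecutive terms of $\log R_T/\log T$ differ by $o(1)$, so its limit points fill the interval between its lower and upper limits. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

If $\sum_t\eps_t^p<\infty$ for some $p<1$, monotonicity gives $\eps_t=\mathcal O(t^{-1/p})$, and Theorem~\ref{thm:lower} applies.

Assume now that all these sums diverge, and work under $\Q$. By Lemma~\ref{lem:limits}(b), it suffices to show that $\lambda_t\to\infty$ almost surely. For an integer $K$, let $\Omega_K$ be the event that
\begin{itemize}
\item $\lambda_t$ is bounded and $\sup_t|\hth_t|\le K$;
\item each ordered eigenvalue of $V_t$ either tends to infinity or stays below $K-1$.
\end{itemize}
These events cover $\{\sup_t\lambda_t<\infty\}$ up to a null set. We fix $K$ and prove that $\Q(\Omega_K)=0$.

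Let $\Pi_t$ be the spectral projection of $V_t$ for the eigenvalues in $(0,K]$. Put $y_t=\Pi_t\hth_t$ and $s_t=|\Pi_{t-1}G_t|+\eps_t>0$. Note that $s_t$ is $\F_{t-1}$-measurable and $|\Pi_{t-1}A_t|\le s_t$. By \eqref{eq:rls},
\begin{equation}\label{eq:decomp}
y_t=y_{t-1}+Z_tg_t+(\Pi_t-\Pi_{t-1})\hth_t,\qquad g_t=P_{t-1}\Pi_{t-1}A_t/\sigma_t .
\end{equation}
Below we consider large $t$ on $\Omega_K$. The estimates use only properties of $(V_{t-1},\hth_{t-1})$, so they can be integrated over $\xi_t$ and $Z_t$.

\paragraph{The projection barely moves}
Let $N_t$ be the smallest eigenvalue of $V_{t-1}$ exceeding $K-1$. On $\Omega_K$ we have $N_t\to\infty$. Once $N_t>K$, Weyl's inequalities show that for every value of $A_t$, the projections $\Pi_t$ and $\Pi_{t-1}$ have the same rank, and the remaining eigenvalues of $V_t$ are at least $N_t$.

We use the argument of \citet{dk}. The matrix $D=(I-\Pi_t)\Pi_{t-1}$ satisfies
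\[
V_tD-DV_{t-1}=(I-\Pi_t)A_tA_t^\top\Pi_{t-1},
\]
so $(N_t-K)\|D\|\le s_t$. For orthogonal projections of equal rank, $\|\Pi_t-\Pi_{t-1}\|=\|D\|$. Also $\E[\,|\hth_t|\mid\F_{t-1}]\le K+1/\lambda_0$. Hence, for every $p\in(0,1)$,
\begin{equation}\label{eq:rotation}
\E\big[\,|(\Pi_t-\Pi_{t-1})\hth_t|^p\mid\F_{t-1}\big]=o(s_t^p).
\end{equation}

\paragraph{A fractional moment grows}
The pair $(y_{t-1},g_t)/s_t$ lies in the compact set $\mathcal C=\{(x,g):|x|\le K,\ |g|\le1/\lambda_0\}$. On the event $E_t$ of Lemma~\ref{lem:dither}, we have $|\Pi_{t-1}A_t|\ge\eps_t/(2\sqrt d)$, and so
\[
s_t\le|\Pi_{t-1}A_t|+2\eps_t\le5\sqrt d\,|\Pi_{t-1}A_t| .
\]
On $E_t$ it follows that $|g_t|\ge c_1s_t$, with $c_1=1/\big(5K\sqrt{d(1+1/\lambda_0)}\big)$.

For a standard Gaussian $Z$, define $J_p(x,g)=\E|x+Zg|^p-|x|^p$. This function is homogeneous of degree $p$ in $(x,g)$, and jointly continuous in $(p,x,g)$ for $p\in[1/2,1]$. By the symmetry of $Z$,
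\[
\E|x+Zg|\ge\E\max\{|x|,|Z||g|\}.
\]
So $J_1\ge0$, with strict inequality when $g\ne0$ because $Z$ is unbounded. By compactness, there is $c_2>0$ such that $J_1\ge c_2\mathbf 1\{|g|\ge c_1\}$ on $\mathcal C$. There is then a deterministic $p<1$ such that $J_p\ge J_1-c_2/(4d)$ on $\mathcal C$. Lemma~\ref{lem:dither} gives
\[
\E[J_p(y_{t-1},g_t)\mid\F_{t-1}]\ge\frac{c_2}{4d}\,s_t^p .
\]

\paragraph{Conclusion}
We combine the last bound with \eqref{eq:decomp}, \eqref{eq:rotation} and the inequality $|x+z|^p\ge|x|^p-|z|^p$. On $\Omega_K$, for large $t$,
\[
\E[\,|y_t|^p\mid\F_{t-1}]-|y_{t-1}|^p\ge\frac{c_2}{8d}\,\eps_t^p .
\]
The process $Y_t=1+\E[\,|\theta|\mid\F_t]-|y_t|^p$ is nonnegative, because $|y_t|\le|\hth_t|\le\E[\,|\theta|\mid\F_t]$. On $\Omega_K$ its drift is eventually at most $-c_2\eps_t^p/(8d)$. If $\Omega_K$ had positive probability, Lemma~\ref{lem:rs} would give $\sum_t\eps_t^p<\infty$, a contradiction. \qed

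\section{Useful results}\label{app:useful}

We first recall two published results.

\begin{lemma}[\citealp{ay}, Theorem~1]\label{lem:conf}
For any strategy, any $\theta$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge0$,
\[
\Big|\sum_{s\le t}\eta_sA_s\Big|_{P_t}^2\le\log\frac{\det V_t}{\det V_0}+2\log\frac1\delta .
\]
On this event, $|\hth_t-\theta|_{V_t}\le|\hth_0-\theta|_{V_0}+\big(d\log(1+t/\lambda_0)+2\log(1/\delta)\big)^{1/2}$. In particular, $|\hth_t-\theta|_{V_t}^2=\mathcal O(\log t)$ almost surely.
\end{lemma}

\begin{lemma}[\citealp{rs}]\label{lem:rs}
Let $Y_t\ge0$ be integrable and adapted to a filtration $(\mathcal G_t)$, and let $\Delta_t=\E[Y_t\mid\mathcal G_{t-1}]-Y_{t-1}$. Almost surely on $\{\sum_t\Delta_t^+<\infty\}$, the sequence $Y_t$ converges to a finite limit and $\sum_t\Delta_t^-<\infty$.
\end{lemma}

The next lemma is the anti-concentration property of the dither.

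\begin{lemma}\label{lem:dither}
For dithered \Greedy{}, the event $E_t=\{|\ip{v_{t-1}}{A_t}|\ge\eps_t/(2\sqrt d)\}$ has probability at least $1/(2d)$ given $\F_{t-1}$.
\end{lemma}

\begin{proof}
Up to sign, $v_{t-1}=sG_t+\sqrt{1-s^2}\,v'$ with $s\in[0,1]$ and $v'$ a unit vector orthogonal to $G_t$. In an orthonormal basis of $G_t^\perp$, some coordinate of $\xi_t$ has absolute value at least $d^{-1/2}$. By symmetry and a union bound, $\ip{v'}{\xi_t}\ge d^{-1/2}$ with probability at least $1/(2d)$. In that case $E_t$ holds, since $\cos\eps_t\ge1/2$, $\sin\eps_t\ge\eps_t/2$ and $s+\sqrt{1-s^2}\ge1$.
\end{proof}

Finally, let $\Q$ be the joint law of the parameter and the trajectory when $\theta\sim\mathcal N(\hth_0,P_0)$. By Fubini's theorem, a statement that holds $\Q$-almost surely holds almost surely for almost every $\theta$. By Gaussian conjugacy, the law of $\theta$ given $\F_t$ is $\mathcal N(\hth_t,P_t)$, and $Z_t=e_t/\sigma_t$ is standard Gaussian given $\F_t^-$.

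\begin{lemma}\label{lem:limits}
Suppose that $|A_t-G_t|\to0$ almost surely. Then the following holds $\Q$-almost surely.
\begin{enumerate}
\item[(a)] $\hth_t\to\hth_\infty\ne0$, $A_t\to A_\infty=\hth_\infty/|\hth_\infty|$, and $V_t/t\to A_\infty A_\infty^\top$.
\item[(b)] If $\lambda_t\to\infty$, then $\hth_\infty=\theta$ and $R_T=o(T)$. If $\lambda_t$ is bounded, then $R_T/T$ has a positive limit.
\item[(c)] $R_T\ge T^{1-o(1)}/\lambda_T$ and $R_T\ge T^{1/2-o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The martingale $\hth_t=\E[\theta\mid\F_t]$ converges, and $P_t$ decreases to a limit $P_\infty$. Passing to the limit in conditional characteristic functions shows that the law of $\theta$ given $\F_\infty$ is $\mathcal N(\hth_\infty,P_\infty)$.

Since $|A_t|\to1$, we have $\operatorname{tr}V_t\to\infty$, so $P_\infty$ is singular. On $\{\hth_\infty=0\}$ it follows that $s^{-d}\,\Q(|\theta|\le s\mid\F_\infty)\to\infty$ as $s\to0$. But $s^{-d}\,\Q(|\theta|\le s)$ is bounded, so this event is null by Fatou's lemma. The other two limits follow at once.

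(b) We have $R_T/T\to|\theta|-\ip{\theta}{A_\infty}$. If $\lambda_t\to\infty$, then $P_\infty=0$, so $\theta=\hth_\infty$ and the limit vanishes. Otherwise $P_\infty\ne0$, while $P_\infty A_\infty=\lim_tP_tA_t=0$ by \eqref{eq:sums}. Given $\F_\infty$, the parameter then has a nondegenerate Gaussian component orthogonal to $A_\infty$. The limit is therefore almost surely positive.

(c) Among the unit vectors orthogonal to $\sum_{t\le T}A_t$, let $v_T'$ be one closest to $v_T$. By (a), $\ip{v_T}{A_\infty}\to0$ and $\sum_{t\le T}A_t/T\to A_\infty$, so $\ip{v_T'}{v_T}\to1$. Moreover,
\[
R_T\ge T\Big(|\theta|-\sqrt{|\theta|^2-\ip{v_T'}{\theta}^2}\Big)\ge\frac{T\ip{v_T'}{\theta}^2}{2|\theta|}.
\]
Given $\F_T$, the variable $\ip{v_T'}{\theta}$ is Gaussian with variance at least $\ip{v_T'}{v_T}^2/\lambda_T$. For $T=2^j$, the event $\{\ip{v_T'}{\theta}^2<\ip{v_T'}{v_T}^2/(j^4\lambda_T)\}$ therefore has probability at most $j^{-2}$. The Borel--Cantelli lemma proves the first bound along powers of two. It extends to all $T$ because $R_T$ and $\lambda_T$ are nondecreasing.

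For the second bound, take a unit vector $v$ orthogonal to $\theta$. Then $\ip v{A_t}^2\le2(1-\ip u{A_t})$, so $\lambda_T\le\|V_0\|+2R_T/|\theta|$. Combining this with the first bound gives $R_T\ge T^{1/2-o(1)}$.
\end{proof}

\end{document}
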